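# THE EXACT PRICE OF A BETTER DRAFT: SHARP WORK BOUNDS FOR LOSSLESS SPECULATIVE DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A drafter that is better at every position can need more verifier calls. For a greedy target and proposal cap $K$, recent work placed the worst factor between $(K+1)/2$ and $K+1$, and showed that no harm occurs if the expected accepted length never exceeds one. We determine the factor exactly, for all lossless decoders whose calls depend only on the committed prefix, and for sampled as well as greedy targets. First, if the old expected accepted length is at most $s\le K$, the worst factor is $\max\{1,s\}$. Without a restriction on $s$ it is $K$, and on greedy paths we obtain its exact value at every response length. Second, an arbitrarily small bias increase in a rank-one readout can cost almost the full factor $K$. For fixed $K\ge2$ and greedy responses of length $N$, the critical logit step has order $(\log N)^{-(K-1)}$. Third, the factor stays $K$ for $K\ge2$ when only expected accepted lengths improve. Under this weaker premise it is $4/3$ for one proposal, and it is $s+1/(s+1)$ for given $s$ and large caps.

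## 1 INTRODUCTION

In speculative decoding, one target call verifies several drafted tokens (Leviathan et al., 2023; Chen et al., 2023). The number accepted also decides where the next call begins, so higher acceptance need not mean less work (Figure 1).

Anonymous (2026) proves two main results about this effect on a fixed greedy path. Their Theorem 1 gives two rank-two readouts, the second coordinatewise better, that need $1+2n$ and $1+n(K+1)$ calls. This ratio stays below $(K+1)/2$, while their upper bound is $K+1$. Their Theorem 2 shows that every improvement is safe if the old expected accepted length is at most one everywhere, and that no larger threshold works. These results leave open how large the harm can be above the threshold, how small a harmful update can be, and what holds for sampled targets or without coordinatewise dominance.

```
old:  0 → 1 → 6 → 11 → 16
new:  0 → 2 → 3 → 4 → 5 → 7 → 8 → 9 → 10 → 12 → 13 → 14 → 15 → 16
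```

Figure 1: A worst case for four proposals and 17 tokens. The old drafter matches four tokens at anchors 1, 6 and 11, and none elsewhere. The new one also matches one token at anchors 0, 5 and 10. Including prefill, calls rise from 5 to 14.

Our contributions are:

- We show that the worst factor is exactly $\max\{1,s\}$ for every real bound $s\le K$ on the old expected accepted length (Theorem 1). The case $s=K$ closes the gap above, and the case $s=1$ extends the safety threshold to sampled targets. For greedy paths we also solve the problem at each finite length (Proposition 1).
- We approach the factor $K$ with a one-dimensional representation, a rank-one readout and an arbitrarily small update that raises every match probability. Matching bounds give the order of the smallest such update (Theorem 2).
- We obtain exact factors when only the expected accepted length improves at each prefix (Theorem 3). Under this premise no positive safety threshold exists.

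## 2 PROBLEM: DECODERS, WORK AND TWO KINDS OF IMPROVEMENT

**Targets and decoders.** The target is a distribution on finitely many responses, arranged in a prefix tree whose leaves are the complete responses. The root $o$ is the prefix after prefill, and is not a leaf. Let $\mathcal T$ be the set of incomplete prefixes of positive probability. Write $\pi(u)$ for the probability that the response passes through $u$, and $\pi(v\mid u)=\pi(v)/\pi(u)$ when $v$ extends $u$. The expected number of tokens after prefill is $M=\sum_{u\in\mathcal T}\pi(u)$.

A *decoder* $p$ with cap $K\ge1$ specifies, for every $u\in\mathcal T$, the law of one call at $u$. The call appends between $1$ and $K+1$ tokens. All decoders are *lossless*: repeated calls from any $u$ produce the target's conditional law given $u$. This covers tokenwise, block and tree verification whenever the law of a call is determined by the committed prefix.

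**Work.** A call at $u$ *skips* a strict extension $v$ of $u$ if it commits $v$ and at least one further token. Let $A_p(u,v)$ be the probability of this event, and set $A_p(u,v)=0$ for all other pairs. Losslessness gives $A_p(u,v)\le\pi(v\mid u)$. The expected accepted length is $S_p(u)=\sum_vA_p(u,v)\le K$.

Let $d_p(u)$ be the probability that a call starts at $u$. Define
$$V_p=\sum_ud_p(u),\qquad J(p)=1+V_p,\qquad G_p=\sum_ud_p(u)S_p(u).$$
Thus $J(p)$ is the expected number of calls including prefill. Every incomplete prefix of the output either starts a call or is skipped by exactly one call. Hence
$$d_p(v)+\sum_ud_p(u)A_p(u,v)=\pi(v)\quad(v\in\mathcal T),\qquad V_p+G_p=M.\tag{1}$$

**Greedy paths and readouts.** A deterministic target of length $N=M+1$ gives the model of Anonymous (2026). Its prefixes are the anchors $0,\dots,M-1$, and $M$ is terminal. With independently sampled heads,
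$$A_p(a,a+k)=\prod_{j\le k}p_{a,j},\qquad k\le\min\{K,M-a-1\},$$
where $p_{a,j}$ is the match probability of head $j$. The array $(p_{a,j})$ is called a field. We use their readout class
$$z_j(h)=[h+(h\Omega)\Gamma_j]W+b_j,\tag{2}$$
in which the representation $h$ and the unembedding $W$ are frozen.

**Two kinds of improvement.** Let $p$ and $q$ have the same target and cap.

- $q$ *survival-dominates* $p$ if $A_q\ge A_p$ entrywise.
- $q$ *mean-dominates* $p$ if $S_q(u)\ge S_p(u)$ for all $u$.

The first implies the second. On a greedy path, raising match probabilities gives survival dominance. In standard speculative sampling, $A_p(u,v)$ is the product, over the tokens from $u$ to $v$, of the smaller of the draft and target probabilities. Mixing each draft law with the target law therefore also gives survival dominance.

## 3 LOCAL IMPROVEMENTS AND THEIR EXACT PRICE

**One comparison for all pairs.** Let $\ell(u)=\sum_v(A_p(u,v)-A_q(u,v))_+$ be the survival mass lost at $u$ when $q$ replaces $p$.

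*Intuition.* Both decoders cover each output prefix once. Weights on prefixes that pay for the new calls can therefore be charged to the old calls.

**Lemma 1 (Comparison inequality).** *Any two decoders for the same target satisfy*
$$V_q\le1+\ell(o)+\sum_{u\ne o}d_p(u)\max\{S_p(u),\,1+\ell(u)\}.\tag{3}$$

**The exact factor.** Survival dominance makes $\ell$ vanish.

*Intuition.* Only the part of an expected accepted length that exceeds one is at risk, and all of that part can be lost.

**Theorem 1 (Exact price of a better draft).** *If $q$ survival-dominates $p$, then*
$$J(q)-J(p)\le\sum_{u\ne o}d_p(u)\,(S_p(u)-1)_+.\tag{4}$$
*For every $K\ge1$ and real $s\in[0,K]$, over all targets and all such pairs with $S_p\le s$ everywhere,*
$$\sup\frac{J(q)}{J(p)}=\max\{1,s\}.$$
*Standard speculative sampling approaches this supremum, and a greedy target suffices when $s$ is an integer. For every real $s\in(1,K]$, some greedy pair with $\max_uS_p(u)=s$ makes both sides of (4) equal and positive.*

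*Proof sketch.* Inequality (4) is (3) with $\ell=0$. For sharpness, the target emits markers separated by gaps of mean length $s$. The old decoder moves from marker to marker. The new one skips each marker and crosses each gap one token at a time. Appendix A gives the full proofs.

The right side of (4) involves only the old decoder, and only prefixes where it starts a call. High acceptance at prefixes it never visits creates no risk.

**Every response length.** *Intuition.* A worst case consists of full-length old jumps and one or two short calls that absorb the remainder.

**Proposition 1 (Exact finite-length factor).** *Let $K\ge2$ and $M=n(K+1)+r$, with $n\ge0$ and $1\le r\le K+1$. On a greedy path, the maximum of $J(q)/J(p)$ under survival dominance is*
$$\max\Big\{\frac{nK+2}{n+2},\frac{nK+r}{n+3}\Big\}\quad\text{if }r\le K,\qquad\qquad\frac{nK+r}{n+3}\quad\text{if }r=K+1.$$
*It is attained by coordinatewise ordered fields.*

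For example, the factor for four proposals and 64 tokens is $25/7$.

**How small a harmful update can be.** The separation in Theorem 1 of Anonymous (2026) moves a match probability from nearly zero to nearly one. No such move is needed.

*Intuition.* The restart position modulo $K+1$ acts as a memory with $K+1$ states. It can accumulate evidence of a small bias and then send the decoder down a slow route.

**Theorem 2 (Critical logit step).** *Fix $K\ge2$ and consider greedy paths of length $N\ge2$.*

*(i) For every $\eta>0$ there is $C=C(K,\eta)$ with the following property. If $0<\delta\le1$ and $\delta(\log N)^{K-1}\ge C$, there are a binary target with a one-dimensional representation and a rank-one readout (2), with logits of size $O_K(\log N)$, such that adding $\delta$ to the target token's bias in every head multiplies $J$ by at least $K-\eta$. The same pair works for sampled and for argmax proposals.*

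*(ii) There is $C_K$ such that any two sampled fields with entries in $(0,1)$ and $|\operatorname{logit}q_{a,j}-\operatorname{logit}p_{a,j}|\le\delta$ everywhere satisfy*
$$J(q)/J(p)\le\exp\big(C_K\,\delta(\log N)^{K-1}\big).$$

Consider sampled improvements with logit steps at most $\delta$, as $N\to\infty$. Their worst factor tends to $1$ if $\delta(\log N)^{K-1}\to0$, and to $K$ if $\delta(\log N)^{K-1}\to\infty$.

*Proof sketch.* The restart chain is a read-once branching program of width $K+1$, which limits its sensitivity. Conversely, threshold heads can execute a nested bias-amplification test of that width. Both directions use ideas from the coin problem (Section 4). Appendix B gives the full proof.

**Improving only the mean.** Acceptance-aware training rewards $S_p$ and need not raise each probability. Indeed, none of the 3,072 fitted pairs in Anonymous (2026) is coordinatewise ordered. This motivates the weaker order, which imposes one inequality per prefix.

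*Intuition.* A call has survival mass at most $K$. If its total does not fall, it can lose at most $K/2$ of its old mass.

**Theorem 3 (Exact price under mean dominance).** *Take suprema over all targets and all pairs in which $q$ mean-dominates $p$.*

*(i) The supremum of $J(q)/J(p)$ is $K$ for $K\ge2$, and $4/3$ for $K=1$.*

*(ii) If $S_p\le s$ everywhere, where $s>0$, then*
$$J(q)/J(p)\le s+\frac1{s+1}.$$
*This is the supremum for every cap $K>s$ with $\sum_{j=1}^K(1-s/K)^j\ge s$, and hence for all large $K$.*

*The lower bounds for $K=1$ and in (ii) hold even with $S_q=S_p$ everywhere.*

Appendix C gives the proof. Since $s+1/(s+1)>1$ for all $s>0$, mean dominance has no positive safety threshold valid for all caps.

## 4 RELATED WORK

**Local acceptance and total work.** The closest work is Anonymous (2026). The question, the greedy-path model, survival dominance on a path, the first linear separation and the threshold at one are theirs. They also give a nested-minorant bound and an exact risk recursion for a given field. Those results complement our extremal bounds.

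Yin et al. (2024) analyze expected rejections for autoregressive drafters. Zhao & Cai (2026) express the round count for sampled targets and parallel drafters through occupancy recursions closely related to (1). For $K\ge3$, they show that maximizing accepted length among first-order drafters can lose a factor above $1+1/(3K+9)$. Their result concerns optimizers within one class, whereas Theorem 3 concerns arbitrary ordered pairs.

**Anomalies and greedy parsing.** Sharp bounds on the harm done by an apparent improvement go back at least to scheduling (Graham, 1966). Deterministic maximal-prefix commitment is a form of longest-match parsing, whose worst case was analyzed by Katajainen & Raita (1992) and Békési et al. (1997). For deterministic rows, the constant $K$ corresponds to the classical parsing ratio of longest phrase length minus one. We do not claim the pattern in Figure 1 as a new combinatorial idea. Our contributions are the dependence on a real *expected* length, the results under mean dominance and the critical step. The proof of Lemma 1 is a weak-duality argument of the kind used with occupation measures (Puterman, 1994).

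**The coin problem.** Brody & Verbin (2010) studied the smallest bias that a bounded-width read-once program can detect, and Steinberger (2013) determined its order. Nested AND–OR amplification appears in that work and in O'Donnell & Wimmer (2007) and Amano (2009). Lemma 2 below is the first-level Fourier bound of Steinke et al. (2014, Theorem B.1), whose argument we repeat for completeness. We add the two reductions between these programs and draft verification.

## 5 CONCLUSION

A better draft can multiply verification work by up to $\max\{1,s\}$, where $s$ bounds the old expected accepted length, and by no more. For $K\ge2$, the extreme factor $K$ is unchanged if the improvement is restricted to a tiny bias increase in a rank-one head. It is also unchanged if the improvement is relaxed to any increase of expected accepted lengths.

## 6 LIMITATIONS

We count calls and do not model latency or state carried between calls beyond the prefix. The extremal targets are constructed, and we report no experiments. For noninteger $s>1$, sharpness of the ratio in Theorem 1 uses a sampled target. On greedy paths that theorem only places the ratio between $\lfloor s\rfloor$ and $s$, although (4) is sharp there. Theorem 2 is asymptotic, has unoptimized constants and is limited to greedy targets. Theorem 3 does not determine the factor for every combination of $K$ and $s$.

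---

**Appendix roadmap.** Appendix A proves Lemma 1, Theorem 1 and Proposition 1. Appendix B proves Theorem 2, and Appendix C proves Theorem 3.

## A THE EXACT PRICE UNDER SURVIVAL DOMINANCE

### A.1 Proof of Lemma 1

Write $(A_qw)(u)=\sum_vA_q(u,v)w(v)$. This involves only strict extensions of $u$, so we may define $w$ on $\mathcal T$ from longer prefixes to shorter ones:
$$w(u)=\big(1-(A_qw)(u)\big)_+\quad(u\ne o),\qquad w(o)=1-(A_qw)(o).$$
Then $0\le w(u)\le1$ for $u\ne o$, and $w+A_qw\ge1$ everywhere. Applying (1) to $q$ and then to $p$ gives
$$V_q\le\sum_ud_q(u)(w+A_qw)(u)=\sum_v\pi(v)w(v)=\sum_ud_p(u)(w+A_pw)(u).$$
If $u\ne o$ and $w(u)=0$, then $(w+A_pw)(u)\le S_p(u)$. In every other case, including the root, $w(u)=1-(A_qw)(u)$. Then
$$(w+A_pw)(u)=1+\sum_v\big(A_p(u,v)-A_q(u,v)\big)w(v)\le1+\ell(u).$$
Since $d_p(o)=1$, this proves (3). ∎

### A.2 Proof of Theorem 1

**Upper bound.** Set $\ell=0$ in (3) and subtract $V_p=1+\sum_{u\ne o}d_p(u)$ to obtain (4). If $S_p\le s$, then also
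$$V_q-1\le\max\{1,s\}\,(V_p-1).\tag{5}$$
Hence $J(q)\le\max\{1,s\}J(p)$. For $s\le1$, taking $q=p$ gives equality.

**Marker targets.** With a deterministic draft, speculative sampling has the following law. It draws target tokens for as long as they agree with the draft, and commits these together with one further target token, stopping if the response ends. Let $\#$ be a token that the target never emits.

Let $X_1,\dots,X_n$ be independent and identically distributed on $\{0,\dots,K\}$, with mean $s$. After prefill, the *marker target* emits
$$1\,0^{X_1}\;1\,0^{X_2}\cdots1\,0^{X_n}\;\mathrm{EOS}.\tag{6}$$
The *marker decoder* $p$ drafts $0^K$ after each marker $1$. At the root and after a $0$, it drafts $\#^K$. Thus $S_p=s$ after a marker and $S_p=0$ elsewhere. Its calls start exactly at the root and after the $n$ markers, so $J(p)=n+2$.

**Sharpness of the ratio.** Let $1\le s\le K$ and take $X_i\in\{\lfloor s\rfloor,\lceil s\rceil\}$, so that $X_i\ge1$. Let $q$ draft $0^K$ after a marker and $1\#^{K-1}$ elsewhere. It changes only rows where $A_p$ vanishes, so $A_q\ge A_p$.

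Decoder $q$ accepts each marker and commits the zero that follows it. Its calls therefore start exactly at the root and after every zero. Hence
$$\frac{J(q)}{J(p)}=\frac{ns+2}{n+2}\longrightarrow s.$$
For integer $s$ the target is deterministic and the two fields are coordinatewise ordered.

**Equality in (4) on a path.** Let $1<s\le K$, $M=1+n(K+1)$ and $f_i=1+i(K+1)$ for $0\le i<n$. Give $p$ the row $(s/K,1,\dots,1)$ at each $f_i$ and zero rows elsewhere. Obtain $q$ by setting $q_{f_i-1,1}=1$ for every $i$.

The old chain visits every $f_i$, so $G_p=ns$. The new chain skips exactly the anchors $f_i$, so $G_q=n$. By (1), both sides of (4) equal $n(s-1)$. ∎

### A.3 Proof of Proposition 1

**Reduction to deterministic rows.** Draw an independent uniform $U_a\in(0,1)$ for each anchor. Let $p$ accept $|\{k:U_a\le A_p(a,a+k)\}|$ drafts there, and do the same for $q$. This reproduces the law of each chain. Given the uniforms, both decoders are deterministic and dominance persists. It therefore suffices to prove the upper bound for deterministic pairs.

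**Upper bound.** On $[0,K]$ we have $(S-1)_+\le(1-1/K)S$. So (4) and (1) give
$$M-V_q\ge(M-V_p)/K.\tag{7}$$
A call advances at most $K+1$ positions, so $V_p\ge n+1$.

Suppose $V_p=n+1$. Then (5) gives $J(q)/J(p)\le(nK+2)/(n+2)$. If moreover $r=K+1$, every old call accepts $K$ drafts. The new trace is then identical and the ratio is one, which is below the stated value.

Suppose $V_p=n+2+i$ with $i\ge0$. Then $M-V_p=nK+r-2-i$, and (7) with integrality gives
$$J(q)\le nK+r+1-\Big\lceil\frac{r-2-i}K\Big\rceil\le nK+\max\{r,3\}+i.$$
Since $J(p)=n+3+i$, the ratio is at most $(nK+\max\{r,3\})/(n+3)$. For $r\le2$ this is at most $(nK+2)/(n+2)$.

**Attainment.** Specify $p$ by its trace, with zero rows at unvisited anchors.

For $r\le K$ and $n\ge1$, use $0\to r$ followed by $n$ jumps of length $K+1$. Raise the root row to accept $r$ drafts. Raise the row just before each later nonterminal old anchor $r+i(K+1)$, $i\ge1$, to accept one draft. The new chain visits the root and the $nK$ positions inside the long jumps, giving $(nK+2)/(n+2)$. For $n=0$ this value is one, attained by $q=p$.

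For $r\ge3$, use $0\to1\to r$ followed by $n$ jumps of length $K+1$. Raise the row just before each of the $n+1$ nonterminal old anchors other than $0$ to accept one draft. The new chain skips exactly those anchors, giving $(nK+r)/(n+3)$. For $r\le2$ this second term is not the maximum. ∎

## B THE CRITICAL LOGIT STEP

Let $\sigma$ be the logistic function. *Lane* $i\in\{0,\dots,K\}$ consists of the positions congruent to $-i$ modulo $K+1$.

### B.1 Proof of Theorem 2(i)

We first use two kinds of ideal rows.

- A *jump-$j$ row* matches exactly its first $j-1$ heads, under both $p$ and $q$.
- A *coin row* matches its first $K-1$ heads surely. Head $K$ matches with probability $\sigma(-\delta/2)$ under $p$ and $\sigma(\delta/2)$ under $q$.

**Operations on lanes.** Split the path into blocks of $K+1$ positions, starting at $0$. The chain cannot jump over a block. Its *state* at a block is the lane of the first position it visits there. A block of jump-$(K+1)$ rows preserves the state. Changing one row of such a block gives two operations.

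- *Move $i\to j$.* Give the position in lane $i$ the jump in $\{1,\dots,K\}$ that leads to lane $j$. The chain then enters the next block in lane $j$, either directly or after one full jump. Other states are preserved.
- *Coin $R_0$.* Put a coin row in lane $0$. State $0$ becomes $1$ with probability $t_0$ and otherwise stays $0$. Other states are preserved. Here $t_0(p)=\sigma(\delta/2)$ and $t_0(q)=\sigma(-\delta/2)$.

For $1\le i\le K-1$, let $R_i$ consist of $T_i$ copies of $R_{i-1}$, then the move $0\to i+1$, then the move $i\to0$. By induction, $R_i$ preserves all states at least $i+1$. It sends state $0$ to $i+1$ with probability
$$t_i=(1-t_{i-1})^{T_i},$$
and otherwise returns it to $0$.

**Amplification.** Fix $\varepsilon\in(0,1/4)$, and put
$$B=\varepsilon^{-2},\qquad m=\big\lceil(2B/\delta)^{1/(K-1)}\big\rceil,\qquad\gamma_i=m^i\delta/2.$$
Then $B\le\gamma_{K-1}\le2^{K-1}B$. Set $y_0=\sigma(-\delta/2)\in(1/3,1/2)$. Recursively, let $T_i$ be the least integer for which
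$$\zeta_i:=(1-y_{i-1})^{T_i}\le e^{-m},\qquad\text{and set}\quad y_i=\frac{\zeta_i}{1+\gamma_i}.$$
Every $y_i$ is at most $1/2$, so minimality gives $\zeta_i\ge e^{-m}/2$. Consequently
$$y_i\ge y_*:=\frac{e^{-m}}{2(1+2^{K-1}B)},\qquad T_i\le\lceil m/y_*\rceil.\tag{8}$$

We claim that one of $t_i(p),t_i(q)$ is at most $y_i$ and the other is at least $(1+\gamma_i)y_i$, with the roles alternating in $i$. For $i=0$ this follows from $\sigma(\delta/2)=e^{\delta/2}y_0$. If $t_{i-1}\le y_{i-1}$, then $t_i\ge\zeta_i=(1+\gamma_i)y_i$. If $t_{i-1}\ge(1+\gamma_{i-1})y_{i-1}$, Bernoulli's inequality gives $1-t_{i-1}\le(1-y_{i-1})^{1+\gamma_{i-1}}$. Hence
$$t_i\le\zeta_i^{1+\gamma_{i-1}}\le\zeta_ie^{-\gamma_i}\le y_i.$$
This proves the claim.

Write $y=y_{K-1}$, and note that $y\le1/B=\varepsilon^2$. Begin the path with $T=\lceil\varepsilon/y\rceil$ copies of $R_{K-1}$. One decoder ends this segment in state $0$, except with probability at most $Ty\le2\varepsilon$. The other ends in state $K$, except with probability at most $e^{-TBy}\le e^{-1/\varepsilon}\le\varepsilon$. Let $f\in\{0,K\}$ be the likely final state of $p$.

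By (8), this segment has length $L\le e^{C_1m}$, where $C_1$ depends only on $K$ and $\varepsilon$. Also $m\le2(2B/\delta)^{1/(K-1)}$. For $C$ large enough, the hypothesis $\log N\ge(C/\delta)^{1/(K-1)}$ therefore ensures
$$L+2(K+1)\le\varepsilon M.$$

**The remaining path.** After this segment, use jump $K+1$ in lane $f$, jump $2$ at positions immediately before lane $f$, and jump $1$ elsewhere. Jumps are truncated at $M$.

A chain entering in lane $f$ makes one call per block. A chain entering in another lane never visits lane $f$, and makes $K$ calls in each later complete block. The ideal fields thus satisfy
$$V_p\le\frac M{K+1}+3\varepsilon M,\qquad V_q\ge(1-3\varepsilon)\frac{KM}{K+1}.\tag{9}$$

**The rank-one readout.** Take the scalar representation $h_a=j-\tfrac12$ at a jump-$j$ row and $h_a=K$ at a coin row. With vocabulary $\{0,1\}$ and $W=(0,1)$, the greedy target always selects token $1$. Set
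$$\lambda=1+2\log(KN^2),\qquad\Omega=\lambda-1,\qquad\Gamma_j=1,\qquad b_j=(0,\,-\lambda j-\delta/2).$$
Both factors have rank exactly one. The target log-odds of head $j$ are $\lambda(h_a-j)-\delta/2$ before the update and $\lambda(h_a-j)+\delta/2$ after it.

The coin coordinates have exactly their ideal probabilities. Every other coordinate is within $e^{-(\lambda-1)/2}=1/(KN^2)$ of its ideal value. There are at most $KN$ coordinates, so each actual chain can be coupled to its ideal chain with disagreement probability at most $1/N$. Its expected number of calls changes by at most one. Since $\varepsilon M\ge2$, (9) gives
$$\frac{J(q)}{J(p)}\ge\frac{K(1-3\varepsilon)}{1+4(K+1)\varepsilon}.$$
This is at least $K-\eta$ for small $\varepsilon$.

Argmax proposals realize the jump rows exactly and give $t_0(p)=1$ and $t_0(q)=0$. These values satisfy the base case of the claim with the same roles. So (9) holds for them with the same lane $f$. ∎

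### B.2 A known bound for branching programs

A width-$k$ read-once program reads bits $x_1,x_2,\dots$ in order and has at most $k$ states in each layer. It starts in a fixed state and applies a map $g_i^{x_i}$ at step $i$. Its final state determines an output $F\in\{0,1\}$. For uniform bits, put
$$c_i(F)=\mathbb E[F\mid x_i=1]-\mathbb E[F\mid x_i=0].$$

*Intuition.* A layer that uses its bit can be made to merge states, so fixing most bits at random lowers the width.

**Lemma 2 (Steinke et al., 2014, following Steinberger, 2013).** *Let $k\ge2$ and $\rho=1+\lceil2\log_2n\rceil$. Every width-$k$ program on at most $n$ bits satisfies $\sum_i|c_i(F)|\le2(2\rho)^{k-2}$.*

*Proof.* Let $I_k$ be the largest such sum. Pad each layer to $k$ states. The *value* of a state is the probability of output $1$ from it.

For $k=2$, let $\Delta_i\le1$ be the gap between the two values after step $i$. Values are averages of successor values, so $\Delta_{i-1}\le\Delta_i$. If $g_i^0=g_i^1$, then $c_i=0$. Otherwise some state has the midpoint value, so $\Delta_{i-1}\le\Delta_i/2$ and $|c_i|\le\Delta_i\le2(\Delta_i-\Delta_{i-1})$. Summing gives $I_2\le2$.

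For $k\ge3$, order each layer by value, breaking ties arbitrarily. Exchange the two edge labels at each state if necessary, so that $g_i^1\ge g_i^0$ pointwise. This preserves all values and state distributions and decreases no $|c_i|$. Call step $i$ *active* if $g_i^0\ne g_i^1$. Other steps contribute zero. Two pointwise ordered bijections are equal, so at an active step at least one map has an image of size at most $k-1$.

Number the active steps consecutively and divide them into classes modulo $\rho$. Keep the bits of one class free and fix all others uniformly at random. Consecutive free bits are separated by $\rho-1$ active steps. Except with probability $n2^{1-\rho}$, every such stretch applies a map whose image has size at most $k-1$. In that event at most $k-1$ states are reachable before each free bit, and two states suffice after the last. The restricted function then has width at most $k-1$.

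For a free bit, $c_i(F)$ is the average of the corresponding restricted coefficients. The class therefore contributes at most $I_{k-1}+n^22^{1-\rho}\le I_{k-1}+1$. Thus $I_k\le\rho(I_{k-1}+1)$, and induction finishes the proof. ∎

### B.3 Proof of Theorem 2(ii)

**The chain as a program.** Draw independent match bits $\xi_{a,j}$ with means $p_{a,j}$. Fix an anchor $v<M$. Consider a program whose state is a residue modulo $K+1$, initially $0$. It reads the bits with $a<v$ in lexicographic order. If the state is congruent to $a$ and $\xi_{a,j}=0$, the state becomes $a+j$. Otherwise it is unchanged.

After a rejection the state is no longer congruent to $a$, so the rest of that row is ignored. Before row $a$, the state is therefore the residue of the first visited position in $[a,a+K]$. Full acceptance in a truncated row is treated as a jump beyond $M$, which affects no visit below $M$. Hence the chain visits $v$ exactly when the final state is congruent to $v$. The program has width $K+1$ and at most $n=KN$ bits.

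**Reduction to fair bits.** Index coordinates by $i$, and put $\kappa_i=\min\{p_i,1-p_i\}$. Generate bit $i$ as a fair bit with probability $2\kappa_i$, and otherwise as the constant $\mathbf 1\{p_i>1/2\}$. Given these independent choices, the visit indicator is a width-$(K+1)$ program $F$ in fair bits, with $c_i(F)=0$ at constant coordinates. Since $d_p(v)$ is affine in each $p_i$, averaging over the choices gives
$$\mathbb E\,c_i(F)=2\kappa_i\,\frac{\partial d_p(v)}{\partial p_i}.$$
Let $\theta_i=\operatorname{logit}p_i$. Then $\partial p_i/\partial\theta_i=p_i(1-p_i)\le\kappa_i$, and Lemma 2 yields
$$\sum_i\Big|\frac{\partial d_p(v)}{\partial\theta_i}\Big|\le(2\rho)^{K-1},\qquad\rho=1+\lceil2\log_2(KN)\rceil.$$
Sum over the $M$ anchors and use $J\ge M/(K+1)$. This gives $\|\nabla_\theta\log J\|_1\le(K+1)(2\rho)^{K-1}$ at every field with entries in $(0,1)$. Integrating along the segment between the two logit vectors proves the claim. ∎

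## C THE EXACT PRICE UNDER MEAN DOMINANCE

### C.1 Theorem 3(i) for at least two proposals

Only extensions of $u$ by at most $K$ tokens can be skipped, and their probabilities $\pi(v\mid u)$ sum to at most $K$. For each such extension,
$$\big(A_p(u,v)-A_q(u,v)\big)_+\le\min\{A_p(u,v),\ \pi(v\mid u)-A_q(u,v)\}.$$
Thus $2\ell(u)\le S_p(u)+K-S_q(u)\le K$. For $K\ge2$ we have $1+K/2\le K$, so (3) gives $V_q\le KV_p$. Theorem 1 with $s=K$ supplies the matching lower bound. ∎

### C.2 Theorem 3(i) for one proposal

**Upper bound.** For $u\in\mathcal T$, put $x_u=d_p(u)/\pi(u)$ and $y_u=d_q(u)/\pi(u)$. Both lie in $[0,1]$. Set both to one at leaves. Define
$$\Phi(u)=3(1-x_u)-(1-y_u)-2(1-x_u)(1-y_u)=3y_u-x_u-2x_uy_u.$$
This potential vanishes at the root and at every leaf.

Fix $u\in\mathcal T$, and abbreviate $x=x_u$, $y=y_u$ and $S=S_p(u)$. Draw a child $v$ from $\pi(\cdot\mid u)$. Put $\alpha=A_p(u,v)/\pi(v\mid u)$ and $\beta=A_q(u,v)/\pi(v\mid u)$. These lie in $[0,1]$ and vanish when $v$ is a leaf. By (1) with $K=1$,
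$$x_v=1-\alpha x,\qquad y_v=1-\beta y.$$
Mean dominance says $\mathbb E\beta\ge\mathbb E\alpha=S$. Hence $y\,\mathbb E\beta\ge xyS$ and $2\,\mathbb E[\alpha\beta]\ge\mathbb E[\alpha+\beta-1]\ge2S-1$. It follows that
$$\begin{aligned}\mathbb E\,\Phi(v)&=3xS-y\,\mathbb E\beta-2xy\,\mathbb E[\alpha\beta]\\&\le3xS(1-y)+xy\\&\le3x-2xy=\Phi(u)+4x-3y.\end{aligned}$$
Multiply by $\pi(u)$ and sum over $\mathcal T$. The potential terms cancel, leaving $3V_q\le4V_p$.

**Lower bound.** Let the response consist of $n$ independent blocks, each equally likely to be the token string $13$ or $213$. Both decoders draft $1$ after a $2$, and $\#$ after a $1$. At a block boundary, $p$ drafts $1$ and $q$ drafts $2$. Then $S_p=S_q$ everywhere.

Decoder $p$ uses one call on $13$ and two on $213$. Decoder $q$ uses two on either block. Therefore $J(q)/J(p)=(1+2n)/(1+3n/2)\to4/3$. ∎

### C.3 Theorem 3(ii)

**Upper bound.** Use $S_q\ge S_p$, then $d_p\le\pi$, then $d_q\le\pi$ and (1):
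$$G_p-G_q\le\sum_u\big(d_p(u)-d_q(u)\big)S_p(u)\le\sum_u\big(\pi(u)-d_q(u)\big)S_p(u)\le sG_q.$$
Hence $G_q\ge G_p/(s+1)$. Since $G_p\le sV_p$,
$$V_q=V_p+G_p-G_q\le\Big(1+\frac{s^2}{s+1}\Big)V_p=\Big(s+\frac1{s+1}\Big)V_p.$$
The factor is at least one, so it also bounds $J(q)/J(p)$.

**Lower bound.** Use the marker target (6), with $X_i=K$ with probability $s/K$ and $X_i=0$ otherwise. Let $p$ be the marker decoder, so $J(p)=n+2$. Call the first $n-K$ markers *early*, and set
$$\theta=s\Big/\sum_{j=1}^K(1-s/K)^j\le1.$$
After an early marker, $q$ drafts $1^K$ with probability $\theta$ and $\#^K$ otherwise. It verifies the chosen string as a deterministic draft. Elsewhere $q$ agrees with $p$.

After an early marker, the next $j\le K$ tokens are all markers with probability $(1-s/K)^j$. Thus $S_q=s$ there, and $S_q=S_p$ everywhere.

In the first $n-K$ segments, $q$ skips no prefix ending in a zero. These prefixes contribute $s(n-K)$ expected calls. Each early marker either starts a call or is skipped by a call from an earlier marker. A call from an early marker starts at or skips $1+s$ prefixes in expectation. So early markers start at least $(n-K)/(s+1)$ expected calls. Consequently
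$$\frac{J(q)}{J(p)}\ge\frac{n-K}{n+2}\Big(s+\frac1{s+1}\Big),$$
which tends to the upper bound as $n\to\infty$.

Finally, for each fixed $j$ the term $(1-s/K)^j$ tends to one as $K\to\infty$. The sum in the hypothesis therefore tends to infinity, so the hypothesis holds for all large $K$. ∎
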